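\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Orthogonalization During Training Disables Feature Learning:\\ An Exponential Separation for Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rotation regressor can be trained through an orthogonalization layer, or trained on raw matrix entries and orthogonalized only at test time. Existing arguments for the second choice compare Jacobians and do not show that it yields a better predictor. We prove that it can, by an exponential margin. On an explicit noiseless task in dimension $d$, a two-layer ReLU network of any width $m\ge\poly(d/\eps)$, trained by direct 9D regression, reaches mean angular error $\eps$ from $\poly(d/\eps)$ samples. Trained through SVD, Gram-Schmidt or quaternion normalization, the network has mean error at least $90^\circ-o(1)$ unless it receives $\min\{m^c,e^{cd}\}$ samples. The lower bound holds for centered Gaussian initialization at every scale and for every ratio of layerwise learning rates. It covers gradient flow, gradient descent with line search and, for SVD, mini-batch SGD with a stabilized backward pass, with steps up to a small power of the width. The cause is scale invariance: training through the layer fits the data before the hidden features move, so the network acts as a kernel method. The proof allows the trajectory to meet the singularities of the layer.
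\end{abstract}

\section{Introduction}

A network that predicts a 3D rotation ends with a map from Euclidean space onto $\SO(3)$, usually Gram-Schmidt~\cite{zhou} or SVD projection~\cite{levinson}. In \textbf{SVD-Train} the loss is computed after the projection. In \textbf{SVD-Inference} the network regresses the nine matrix entries, and the projection is used only at test time.

Gu et al.~\cite{gu} found that the second pipeline gives lower test error in pose estimation. Choy~\cite{choy} sought an explanation in the spectrum of the SVD Jacobian. That paper shows that the Jacobian can be badly conditioned, and that it discards the part of the gradient that pulls the raw output toward $\SO(3)$.

These analyses leave the main question open: \emph{can a network provably learn less because it was trained through the layer?} Poor conditioning might only slow training down. The rate comparison in~\cite{choy} concerns a single free matrix and gives a factor of two near $\SO(3)$. The theorem in~\cite{gu} is an upper bound that becomes infinite when the layer is present, so it implies no lower bound.

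We show that the answer is yes, and that the cost can be exponential in the number of samples.
\begin{itemize}
\item \textbf{Training through the layer is lazy.} The whole trajectory has length bounded independently of the width and the output scale (Theorem~\ref{thm:length}). A wide network therefore remains a kernel predictor, whatever the labels are (Corollary~\ref{cor:lazy}). The same theorem gives global convergence for the squared geodesic loss.
\item \textbf{The nonlinearity of the layer does not compensate.} On an explicit task, the mean test error is at least $90^\circ-o(1)$ for all sample sizes up to $\min\{m^c,e^{cd}\}$ (Theorem~\ref{thm:lower}).
\item \textbf{Direct 9D regression learns the same task} from polynomially many samples, at every large width and with arbitrarily small steps (Theorem~\ref{thm:upper}).
\end{itemize}

The mechanism is the following. A wide network learns features when it starts with small outputs and has to reach targets of size one~\cite{chizat}. Direct regression imposes this requirement. An orthogonalization layer removes it, because a tiny multiple of the correct rotation already has zero loss.

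\section{Related Work}

\paragraph{Orthogonalization in the training loop.}
Zhou et al.~\cite{zhou} introduced the 6D layer, and Levinson et al.~\cite{levinson} analyzed the SVD layer. The experimental evidence on removing it is mixed: \cite{gu} favors removal, while \cite{bregier,geist} report the opposite ordering. We know of no earlier separation between the two pipelines in sample complexity.

\paragraph{Lazy training and scale invariance.}
The kernel regime was identified in~\cite{jacot,du}. Chizat, Oyallon and Bach~\cite{chizat} showed that the output scale decides whether it occurs. Their results need a smooth loss, and their bounds for all time need a strongly convex one. The loss through a rotation layer is nonconvex and discontinuous.

The closest result to our laziness theorem is due to Anil, Esser and Ghoshdastidar~\cite{anil}. For cosine-similarity losses with a regularized denominator, they show that the tangent kernel of a smooth two-layer network stays nearly constant for $m^{1/6}$ steps, at the usual kernel scaling. Our bound covers the whole run, every output scale and unregularized layers.

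That the gradient of a scale-invariant loss is orthogonal to its argument is familiar from batch normalization~\cite{arora}. Our length estimate follows the \L ojasiewicz method of~\cite{bolte}, and our SGD potential is that of the perceptron theorem~\cite{novikoff}.

\paragraph{Feature learning versus kernels.}
Many separations between networks and kernels are known; see \cite{ghorbani,daniely,malach,damian,barzilai}. We borrow the layer-by-layer schedule of~\cite{daniely,damian}. The usual kernel lower bounds concern predictors that are linear in the features. Here several such predictors pass through a discontinuous map, which can turn an arbitrarily small signal into a large rotation. Section~\ref{sec:lower} gives a lower bound for this setting.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\angle(R,R')\in[0,\pi]$ for the geodesic distance on $\SO(3)$. The matrix $[a]_\times$ represents the cross product with $a$.

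\subsection{Orthogonalization Layers}

\begin{definition}[Layer]
A \emph{layer} is a continuous semialgebraic map $g:\mathcal U\to\SO(3)$, defined on a dense open cone $\mathcal U\subset\R^q$, such that:
\begin{enumerate}
\item $g(su)=g(u)$ for all $s>0$;
\item for all $u\in\mathcal U$ and $R\in\SO(3)$, some $u'\in\mathcal U$ has $g(u')=R$ and $|u'-u|\le\angle(g(u),R)\,|u|$.
\end{enumerate}
\end{definition}

SVD projection ($q=9$) and Gram-Schmidt ($q=6$) are layers: take $u'=R\,g(u)^\top u$. So is quaternion normalization ($q=4$), where one multiplies by a unit quaternion.

We do not assume that training stays in $\mathcal U$. For any $u\in\R^q$ put
\[
\omega(u,Y)=\liminf_{\mathcal U\ni u'\to u}\angle(g(u'),Y).
\]
This function is lower semicontinuous and scale invariant. Rotating toward $Y$ and passing to a limit shows that
\begin{equation}\label{eq:rotate}
\text{for } 0\le h\le\omega(u,Y)\text{ there is }u'\text{ with }|u'-u|\le h|u|\text{ and }\omega(u',Y)\le\omega(u,Y)-h .
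\end{equation}
The training loss of outputs $u_1,\dots,u_n$ with labels $Y_1,\dots,Y_n$ is
\[
L=\sum_{i=1}^n\rho\big(\omega(u_i,Y_i)\big),\qquad \rho(\omega)\in\{\sin^2(\omega/2),\ \omega,\ \omega^2\}.
\]
The first choice is the squared Frobenius loss divided by $8$. At test time, $g$ may take arbitrary values outside $\mathcal U$.

\subsection{The SVD Backward Pass}

Let $Q$ be a rotation nearest to $M\in\R^{3\times3}$. Then $S=Q^\top M$ is symmetric. The matrix $H=\tr(S)I-S$ has eigenvalues $s_i+s_j\in[0,2|M|]$ for $i<j$, where $s_i$ are the singular values and the smallest carries the sign of $\det M$.\footnote{For $\det M<0$ this gives the denominators $s_i-|s_3|$ of~\cite{levinson}, which differ from those in Corollary~1 of~\cite{choy}.}

Write $\mathrm dQ=Q[a]_\times$. Differentiating the symmetry of $S$ gives $[Ha]_\times=Q^\top\mathrm dM-\mathrm dM^\top Q$. Hence the gradient of $\ip QY$ with respect to $M$ is $Q[H^{-1}\tau]_\times$, where
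\[
[\tau]_\times=Q^\top Y-Y^\top Q,\qquad |\tau|=2\sin\angle(Q,Y).
\]
In practice small denominators are stabilized, for example as in~\cite{wang}. We use clamping. Let $H_\mu$ be $H$ with all eigenvalues below $\mu$ raised to $\mu$, and put $G=Q[H_\mu^{-1}\tau]_\times$. Then
\begin{equation}\label{eq:clamp}
\ip GM=0,\qquad \ip GY=\tau^\top H_\mu^{-1}\tau\ge\frac{|\tau|^2}{\mu+2|M|},\qquad |G|^2\le\frac2\mu\ip GY\le\frac{8}{\mu^2}.
\end{equation}

\subsection{Networks and Training Methods}\label{sec:methods}

For unit vectors $x\in\R^d$, the network is
\[
f_\theta(x)=\frac{\alpha}{\sqrt m}\sum_{j=1}^m a_j\,(w_j\cdot x)_+,\qquad \theta=(a,w),\quad a_j\in\R^q,\ w_j\in\R^d .
\]
The initial parameter $\theta_0$ is standard Gaussian, and $f_0=f_{\theta_0}$. The scale $\alpha>0$ is arbitrary: $\alpha=1$ is the kernel scaling and $\alpha\propto m^{-1/2}$ is the mean-field scaling. Backpropagation uses the derivative $0$ at the kink of the ReLU.

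A \emph{phase} of training has fixed layerwise rates $\Gamma=\diag(\gamma_aI,\gamma_wI)$, where $\gamma_a,\gamma_w\ge0$ and $\max(\gamma_a,\gamma_w)=1$. By homogeneity, any other initial variances of the two layers can be absorbed into $\alpha$, $\Gamma$ and the step size. Within a phase write $\theta=\theta_{\rm start}+\Gamma^{1/2}\xi$ and $L_t=L(\xi_t)$, with $\xi_0=0$.

\begin{definition}[Admissible runs]\label{def:run}
Let $B\ge2$. A \emph{$B$-admissible run} has at most two phases, each using one of the following methods.
\begin{description}
\item[Proximal descent.] Take $\xi_{t+1}\in\arg\min_\xi\{L(\xi)+|\xi-\xi_t|^2/(2\eta_t)\}$, with any $\eta_t>0$.
\item[Gradient descent with line search.] At points where the loss is differentiable in the outputs, take $\xi_{t+1}=\xi_t-\eta_t\nabla L$, with $\eta_t\le B$ and $L_{t+1}\le L_t-\eta_t|\nabla L|^2/B$.
\item[Stabilized SGD] (SVD layer, Frobenius loss). Each epoch splits the data into nonempty batches in any way. A step adds $\eta$ times the backpropagated sum of the matrices $G$ over a batch, clamped at level $\alpha\mu$. Here $\mu\ge1/B$ and $0<\eta\le B\mu$. The phase ends, at the latest, after an epoch in which every residual encountered has $|\tau|\le1/B$.
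\end{description}
A parameter is \emph{$B$-reachable} if it is an iterate of such a run, or a limit of such iterates.
\end{definition}

The first two methods may run forever. Limits of proximal descent with vanishing steps are the standard notion of gradient flow for a nonsmooth loss~\cite{ags}, so gradient flow is included. The parameter $B$ will be a small power of the width. Allowing any fixed number of phases would change only constants.

None of these runs depends on $\alpha$. We therefore set $\alpha=1$ until Section~\ref{sec:upper}.

\section{Training Through the Layer Is Lazy}\label{sec:lazy}

Scale invariance alone does not prove laziness. Gradients are unbounded near the singular set, they vanish at the saddles of the Frobenius loss, and they weaken if the outputs grow. We first bound the trajectory for a general model, and then specialize to ReLU networks.

\subsection{The Length of the Trajectory}

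For $\omega\in[0,\pi]^n$, let $\ell(\omega)=\sum_i\rho(\omega_i)$ and $\sigma_i(\omega)=\rho'(\omega_i)\mathbf 1\{\omega_i>0\}$. Define
\[
\Psi(s)=\int_0^s\Big(\tfrac12\dist(y,\Z)\Big)^{-1/2}\mathrm dy\ \le\ 4(s+1).
\]

\begin{lemma}[Cost of lowering the loss]\label{lem:angles}
We have $|\sigma(\omega)|^2\ge\frac12\dist(\ell(\omega),\Z)$. Moreover, for $0\le s\le\ell(\omega)$ there is $\omega'$ with $0\le\omega_i'\le\omega_i$, $\ell(\omega')\le s$ and $|\omega-\omega'|\le\Psi(\ell(\omega))-\Psi(s)$.
\end{lemma}

\begin{proof}
For the Frobenius loss, $\sigma_i^2=\rho(\omega_i)(1-\rho(\omega_i))\ge\frac12\dist(\rho(\omega_i),\Z)$, and the distance to $\Z$ is subadditive. For $\rho=\omega$, we have $|\sigma|\ge1$ unless $\ell=0$. For $\rho=\omega^2$, we have $|\sigma|^2=4\ell$.

For the second claim, follow the curve $\dot\omega=-\sigma(\omega)$, whose length element is $|\mathrm d\ell|/|\sigma|\le|\mathrm d\Psi|$. At each of the finitely many positive integer levels, restart it after an arbitrarily small decrease of a positive angle. Compactness removes the extra length.
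\end{proof}

\begin{theorem}[Bounded trajectories]\label{thm:length}
There is an absolute constant $C_0$ such that the following holds for $B\ge2$, $n\le B$ and $0<\eps\le B^{-C_0}$. Let $F:\R^p\to(\R^q)^n$ be a continuous map giving the training outputs, with $|F(0)|\le B$. Let $J$ be a surjective linear map with singular values in $[1/B,B]$. Suppose that on the ball $|\xi|\le B^{C_0}$, the map $F-J$ is $\eps$-Lipschitz and the Jacobians used by backpropagation are within $\eps$ of $J$. Then every method in Definition~\ref{def:run} satisfies
\[
\sum_t|\xi_{t+1}-\xi_t|\le B^{C_0},\qquad \sup_t|F(\xi_t)|\le B^{C_0},\qquad \sup_t\dist(\xi_t,\ran J^\top)\le B^{C_0}\eps .
\]
Proximal descent with $\rho=\omega^2$ also satisfies $L_{t+1}\le L_t/(1+\eta_tB^{-C_0})$. Stabilized SGD meets its stopping rule within $B^{C_0}\mu/\eta$ steps.
\end{theorem}

\begin{proof}
Below, $\poly(B)$ denotes an absolute power of $B$. The constant $C_0$ is chosen last, so every point of norm $\poly(B)$ lies in the ball.

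Put $J^+=J^\top(JJ^\top)^{-1}$, $P=J^+J$, $v(\xi)=J^+F(\xi)$ and $\eps_1=B\eps$. Then $F=Jv$, and $r=v-P$ is $\eps_1$-Lipschitz with values in $\ran P$. Suppose $|\xi|,|e|\le\poly(B)$. The map $\xi'\mapsto\xi+e-r(\xi')+r(\xi)$ is a contraction of the ball of radius $2|e|$ about $\xi$. Its fixed point satisfies
\begin{equation}\label{eq:lift}
v(\xi')=v(\xi)+Pe,\qquad |\xi'-\xi-e|\le2\eps_1|e|.
\end{equation}

Write $v_t=v(\xi_t)$, $F_t=F(\xi_t)$, $\Delta_t=\xi_{t+1}-\xi_t$, $\Lambda_t=L_t-L_{t+1}$ and $\psi_t=\Psi(L_t)-\Psi(L_{t+1})$. We have $|v_0|\le B^2$, $L_0\le10B$ and $\Psi(L_0)\le42B$. For the first two methods we show that, whenever $|\xi_t|,|v_t|\le\poly(B)$,
\begin{align}
|\Delta_t|&\le3B^3(|v_t|+1)\,\psi_t,\label{eq:a}\\
|v_{t+1}|&\le\big(|v_t|^2+4B^2\Lambda_t\big)^{1/2}+3\eps_1|\Delta_t|,\label{eq:b}\\
|(I-P)\Delta_t|&\le2\eps_1|\Delta_t|.\label{eq:c}
\end{align}

\paragraph{Step 1: Proximal descent.}
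The point $\xi_{t+1}$ is nearest to $\xi_t$ in the set $\{L\le L_{t+1}\}$. By Lemma~\ref{lem:angles} and \eqref{eq:rotate}, some output vector $F'$ has loss at most $L_{t+1}$ and $|F'-F_t|\le|F_t|\psi_t$. Apply \eqref{eq:lift} with $e=J^+(F'-F_t)$. This gives $|\Delta_t|\le2B^2|v_t|\psi_t$, which proves \eqref{eq:a} and keeps $\xi_{t+1}$ in the ball.

Now let $e=-(I-P)\Delta_t$ or $e=-v_{t+1}$, and apply \eqref{eq:lift} at $\xi_{t+1}$ to $he$, with $h\downarrow0$. The outputs are unchanged or rescaled, so the loss is unchanged. The nearest-point property then gives $\ip{\Delta_t}{e}\ge-2\eps_1|\Delta_t||e|$. The first choice of $e$ proves \eqref{eq:c}. The second, together with $|v_{t+1}-v_t-P\Delta_t|\le\eps_1|\Delta_t|$, gives
\[
\ip{v_{t+1}-v_t}{v_{t+1}}\le3\eps_1|\Delta_t||v_{t+1}|.
\]
Hence $|v_{t+1}|\le|v_t|+3\eps_1|\Delta_t|$, which proves \eqref{eq:b}.

\paragraph{Step 2: Gradient descent.}
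Consider any step $\Delta_t=\eta\tilde J^\top G$ with $\|\tilde J-J\|\le\eps$ and $\ip G{F_t}=0$. Then
\begin{equation}\label{eq:size}
\eta|G|/(2B)\le|\Delta_t|\le2B\eta|G|,\qquad |\Delta_t-\eta J^\top G|\le2\eps_1|\Delta_t|.
\end{equation}
This proves \eqref{eq:c}. If the step stays in the ball, it also gives
\begin{equation}\label{eq:explicit}
v_{t+1}=v_t+\eta J^\top G+e_t,\qquad |e_t|\le3\eps_1|\Delta_t|,\qquad \ip{J^\top G}{v_t}=0 .
\end{equation}

For gradient descent, $-G$ is the gradient of the loss in the outputs, and $\ip G{F_t}=0$ by scale invariance. The line search gives $|\Delta_t|^2\le B\eta_t\Lambda_t\le B^2\Lambda_t$. So the step stays in the ball, and \eqref{eq:b} follows from \eqref{eq:explicit}.

Let $z=\dist(L_t,\Z)$. By \eqref{eq:rotate} and Lemma~\ref{lem:angles}, $|G||F_t|\ge|\sigma|\ge\sqrt{z/2}$. The line search and \eqref{eq:size} give $|\Delta_t||G|\le2B^2\Lambda_t$. Therefore
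\[
\sqrt z\,|\Delta_t|\le3B^3|v_t|\Lambda_t\qquad\text{and}\qquad|\Delta_t|\le B\sqrt{\Lambda_t}.
\]
On $[L_{t+1},L_t]$ the distance to $\Z$ is at most $z+\Lambda_t$, so $\psi_t\sqrt{\max(z,\Lambda_t)}\ge\Lambda_t$. This proves \eqref{eq:a}.

\paragraph{Step 3: Closing the induction.}
Iterating \eqref{eq:b} gives
\[
|v_t|\le\big(|v_0|^2+4B^2L_0\big)^{1/2}+3\eps_1\sum_{s<t}|\Delta_s|\le5B^2+3\eps_1\sum_{s<t}|\Delta_s|.
\]
As long as $|v_s|+1\le6B^2$, the bound \eqref{eq:a} telescopes to $\sum_s|\Delta_s|\le756B^6$. For large $C_0$, these two estimates propagate each other for all $t$. Summing \eqref{eq:c} bounds the distance to $\ran J^\top$.

For proximal descent with $\rho=\omega^2$, compare with a point at which every angle is reduced by the factor $1-h$, where $h\in[0,1]$. By \eqref{eq:rotate} and \eqref{eq:lift}, there is one within distance $12B^4h\sqrt{L_t}$ of $\xi_t$. Thus
\[
L_{t+1}\le L_t\min_h\big\{(1-h)^2+72B^8h^2/\eta_t\big\}=\frac{L_t}{1+\eta_t/(72B^8)}.
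\]

\paragraph{Step 4: Stabilized SGD.}
Let $G_t$ stack the matrices $G$ of the batch, with zeros elsewhere. Let $Y$ stack the labels, and put
\[
p_t=\ip{G_t}Y,\qquad U_t=|v_t-5B^3J^+Y|^2,\qquad\text{so that } U_0\le\poly(B).
\]
By \eqref{eq:clamp} and \eqref{eq:size}, each step has length at most $6B^2\eta/\mu\le6B^3$. While the iterates stay in the ball, \eqref{eq:explicit} gives
\begin{align*}
U_{t+1}-U_t&\le-10B^3\eta p_t+12B^2\eps\eta\sqrt{U_t}\,|G_t|+4B^2\eta^2|G_t|^2\\
&\le-\eta p_t+72B^4\eps^2(\eta/\mu)\,U_t .
\end{align*}
The second line uses $|G_t|^2\le2p_t/\mu$, $\eta\le B\mu$ and the AM--GM inequality. So, as long as $t\eta/\mu\le1/(144B^4\eps^2)$,
\[
U_t\le2U_0,\qquad \sum_{s<t}\eta p_s\le2U_0,\qquad |F_t|\le\poly(B).
\]

An epoch that fails the stopping rule contains a residual with $|\tau|>1/B$. By \eqref{eq:clamp} and $\mu\ge1/B$, that step has $\eta p_s\ge(\eta/\mu)/\poly(B)$. An epoch has at most $B$ steps, so $t\eta/\mu\le\poly(B)$, and the length so far is at most $\poly(B)$. For large $C_0$ neither provisional condition can fail, and the run stops within the stated number of steps. Finally, \eqref{eq:c} holds by \eqref{eq:size}.
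\end{proof}

\subsection{Wide ReLU Networks Remain Kernel Predictors}

Let $J(x)=(J_a(x),J_w(x))$ be the Jacobian of $\theta\mapsto f_\theta(x)$ at $\theta_0$. For $k\in\{a,w\}$ we have $\E J_k(x)J_k(x')^\top=\kappa_k(x\cdot x')I_q$, where~\cite{cho}
\[
\kappa_a(s)=\frac{\sqrt{1-s^2}}{2\pi}+\kappa_w(s),\qquad \kappa_w(s)=\frac s4+\frac{s\arcsin s}{2\pi}.
\]
The following estimates are standard~\cite{du,oymak}. Appendix~\ref{app:wide} proves them in the form we need.

\begin{lemma}[Wide networks]\label{lem:wide}
For every $A\ge1$ there is $C$ with the following property. Fix at most $B^2$ unit vectors, and let $m\ge B^C$. With probability at least $1-1/B$, for all $x,x'$ among them:
\begin{enumerate}
\item $\|J_k(x)J_k(x')^\top-\kappa_k(x\cdot x')I_q\|\le B^{-A}$ for $k\in\{a,w\}$;
\item on the ball $|\theta-\theta_0|\le B^A$, the backpropagation Jacobian of $f_\theta(x)$ is within $B^{-A}$ of $J(x)$, and $f_\theta(x)-J(x)\theta$ is $B^{-A}$-Lipschitz.
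\end{enumerate}
Also, if at most $2^d$ unit vectors have pairwise inner products in $[-\frac12,\frac12]$, then both of their kernel matrices have smallest eigenvalue at least $\lambda_d=c_0d^{-5/2}$, with $c_0>0$ absolute.
\end{lemma}

\begin{corollary}[No feature learning]\label{cor:lazy}
There are constants $C_1,C$, depending only on $q$, such that the following holds. Take $n\le B$ unit inputs $x_i$ whose two kernel matrices have smallest eigenvalue at least $2B^{-2}$. Take any labels, any unit test input $x$, and $m\ge B^C$. With probability at least $1-C/B$, every $B$-reachable $\theta$ satisfies
\[
|\theta-\theta_0|\le B^{C_1},\qquad |f_\theta(x)-f_0(x)-h_b(x)|\le\frac1B,\qquad\text{where } h_b(x)=\sum_{k\in\{a,w\}}\sum_{i=1}^n\kappa_k(x\cdot x_i)\,b_{k,i}.
\]
Here $b=b(\theta)\in\R^{2qn}$ does not depend on $x$, and $|b|\le B^{C_1}$.
\end{corollary}

\begin{proof}
Let $J=(J_a,J_w)$ stack the Jacobians of the training inputs, and apply Lemma~\ref{lem:wide} with a large $A$. For every $\Gamma$, the singular values of $J\Gamma^{1/2}$ lie in $[1/B,B]$. Since $\E|f_0(x_i)|^2=q/2$, the initial output vector has norm at most $B$ with probability at least $1-q/B$.

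Apply Theorem~\ref{thm:length} with $\eps=B^{1-A}$ to the first phase. Apply it again to the second phase, with $B^{C_0}$ in place of $B$. We obtain $|\theta-\theta_0|\le\poly(B)$. Also, $\theta-\theta_0$ lies within $\poly(B)B^{-A}$ of $\ran J_a^\top\times\ran J_w^\top$. The exponents in $\poly(B)$ do not depend on $A$, and both bounds pass to limits.

Let $(J_a^\top b_a,J_w^\top b_w)$ be the orthogonal projection of $\theta-\theta_0$ onto this subspace. Then $|b|\le B|\theta-\theta_0|$. Parts 1 and 2 of Lemma~\ref{lem:wide} give $|f_\theta(x)-f_0(x)-h_b(x)|\le\poly(B)B^{-A}$, which is at most $1/B$ for large $A$.
\end{proof}

\section{A Sample Complexity Lower Bound}\label{sec:lower}

\begin{definition}[Spinning top task]
Let $d\ge4$, $r=\sqrt{2/d}$ and $N=2d^3+1$. Fix orthonormal vectors $e_1,e_2\in\R^d$, unknown to the learner, and put $e(\varphi)=e_1\cos\varphi+e_2\sin\varphi$. Draw $\varphi$ uniformly from $[0,2\pi)$. Independently, draw $z$ uniformly from the sphere of radius $\sqrt{1-r^2}$ in $\{e_1,e_2\}^\perp$. The input is $x=r\,e(\varphi)+z$, and the label is
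\[
Y(\varphi)=R_1(\varphi)R_3(N\varphi)=
\begin{pmatrix}
\cos N\varphi&-\sin N\varphi&0\\
\cos\varphi\sin N\varphi&\cos\varphi\cos N\varphi&-\sin\varphi\\
\sin\varphi\sin N\varphi&\sin\varphi\cos N\varphi&\cos\varphi
\end{pmatrix},
\]
where $R_i$ is rotation about the $i$-th axis. The test error is $\err(\theta)=\E_{x,Y}\,\angle(g(f_\theta(x)),Y)$.
\end{definition}

The inputs are unit vectors with covariance $I/d$. The label describes a body that spins quickly about a slowly tilting axis. A network that learns features can find the hidden plane from the tilt, and then resolve the spin.

\begin{theorem}[Failure of training through a layer]\label{thm:lower}
For every layer $g$ there is $c>0$ such that the following holds for every $\beta>0$ and all $d\ge d_0(g,\beta)$. Let
\[
m\ge d^{2/c},\qquad B=\min\{m^c,e^{cd}\},\qquad n\le B .
\]
Train on $n$ independent samples of the task, at any scale $\alpha$. Then every measurable choice $\hat\theta$ of a $B$-reachable parameter satisfies
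\[
\E\,\err(\hat\theta)\ge\frac\pi2-\beta .
\]
\end{theorem}

The choice may depend on the true distribution. The bound therefore survives optimal tuning of the admissible hyperparameters and of the stopping time. The proof uses one geometric fact, proved in Appendix~\ref{app:cells}.

\begin{lemma}[Cells of a layer]\label{lem:cells}
For every layer $g$ and $\beta>0$, there are $\varrho>0$ and a nonzero polynomial $\mathcal P$ on $\R^q$, with zero set $Z$, such that:
\begin{enumerate}
\item every connected component of $\R^q\setminus Z$ lies in $\mathcal U$, and its image under $g$ has diameter at most $\beta$;
\item $\Pr[\dist(u+s\zeta,Z)\le\varrho s]\le\beta$ for all $u\in\R^q$ and $s>0$, where $\zeta\sim\mathcal N(0,I_q)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c\le1/200$ small enough for the uses of Lemma~\ref{lem:wide} and Corollary~\ref{cor:lazy} below. All $o(1)$ terms refer to $d\to\infty$, uniformly in $m$ and $n$. For large $d$ we have $B\ge d^2$.

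Two independent copies of $z$ satisfy $\Pr[|z\cdot z'|>\frac14]\le2e^{-(d-2)/32}$. So with probability $1-o(1)$, a collection of $2B^2$ independent inputs has $|z\cdot z'|\le\frac14$ and $|x\cdot x'|\le\frac12$ for all pairs. Since $\lambda_d\ge2B^{-2}$, Corollary~\ref{cor:lazy} applies. Let $b=b(\hat\theta)$, replaced by $0$ if it is undefined or has norm above $B^{C_1}$. Put
\[
s=\sqrt{\lambda_d/2},\qquad \delta=\varrho s/5\asymp d^{-5/4},\qquad \bar f=f_0+h_b .
\]
For a fresh input $x$, with probability $1-o(1)$,
\begin{equation}\label{eq:kernel}
|f_{\hat\theta}(x)-\bar f(x)|\le1/B\le\delta .
\end{equation}

\paragraph{Step 1: Most test outputs are far from $Z$.}
The difficulty is that $b$ depends on $f_0$. Draw $k=\lfloor B^2\rfloor$ fresh inputs $x_j'$, and condition on all inputs and on the initial hidden weights. The vector $(f_0(x'_j))_j$ is then Gaussian. By Lemma~\ref{lem:wide}, its covariance is at least $s^2I$ with probability $1-o(1)$. It then has the law of $(s\zeta_j+\zeta_j')_j$, where the $\zeta_j$ are independent standard Gaussians, independent of $\zeta'$.

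Fix a coefficient vector $b'$ and condition also on $\zeta'$. The events
\[
\dist\big(f_0(x_j')+h_{b'}(x_j'),Z\big)\le5\delta
\]
are independent, and each has probability at most $\beta$. By Hoeffding's inequality, more than $2\beta k$ of them occur with probability at most $e^{-2\beta^2k}$.

We have $|h_{b'}-h_{b''}|\le\sqrt n\,|b'-b''|$ pointwise. The ball $|b'|\le B^{C_1}$ has a $(\delta/\sqrt n)$-net of size $e^{O(B\log B)}=e^{o(k)}$. By a union bound, with probability $1-o(1)$, at most $2\beta k$ of the points $\bar f(x_j')$ lie within $4\delta$ of $Z$. Since $\bar f$ is independent of the fresh inputs, taking expectations gives
\begin{equation}\label{eq:far}
\Pr[\dist(\bar f(x),Z)\le4\delta]\le2\beta+o(1).
\end{equation}

\paragraph{Step 2: The output is close to a curve of low degree.}
Fix the component $z$ of a fresh input, and consider the circle $x(\chi)=r\,e(\chi)+z$. Then
\[
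x(\chi)\cdot x_i=z\cdot z_i+\tfrac2d\cos(\chi-\varphi_i),
\]
and $|z\cdot z_i|\le\frac14$ for all $i$ with probability $1-o(1)$. Both kernels are holomorphic and bounded by $\frac12$ in the unit disc (Appendix~\ref{app:wide}). Expand them to order $d$ about $z\cdot z_i$. Cauchy's estimate gives a vector-valued trigonometric polynomial $p$ of degree at most $d$ with
\[
\sup_\chi|h_b(x(\chi))-p(\chi)|\le\sqrt{2n}\,B^{C_1}(4/d)^{d+1}\le\delta .
\]
The last inequality holds for large $d$ because $B\le e^{cd}$.

Divide $[0,2\pi)$ into $d$ equal arcs. Let $\bar\varphi$ be the left endpoint of the arc containing the fresh angle $\varphi$, and put $\varphi'=\varphi+\pi/N$. For $\chi\in\{\varphi,\varphi'\}$,
\[
\E|f_0(x(\chi))-f_0(x(\bar\varphi))|^2\le q\,\E|x(\chi)-x(\bar\varphi)|^2=O(d^{-3})=o(\delta^2).
\]
So, with probability $1-o(1)$, the curve $y(\chi)=f_0(x(\bar\varphi))+p(\chi)$ satisfies
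\begin{equation}\label{eq:curve}
|y(\chi)-\bar f(x(\chi))|\le2\delta\qquad\text{for }\chi\in\{\varphi,\varphi'\}.
\end{equation}

\paragraph{Step 3: The prediction cannot follow the spin.}
Condition on everything except $\varphi$. There are $d$ possible curves $y$. For each, $\mathcal P\circ y$ either vanishes identically or has at most $2d\deg\mathcal P$ zeros per period. The probability that $[\varphi,\varphi']$ contains one of these isolated zeros is at most $d^2\deg\mathcal P/N=o(1)$.

Both $x(\varphi)$ and $x(\varphi')$ have the law of a fresh input. So with probability at least $1-4\beta-o(1)$, the interval contains no isolated zero, \eqref{eq:kernel} and \eqref{eq:curve} hold at both ends, and by \eqref{eq:far} both values of $\bar f$ are more than $4\delta$ from $Z$. In particular $\mathcal P\circ y$ is not identically zero, so $y([\varphi,\varphi'])$ avoids $Z$. The outputs $f_{\hat\theta}(x(\varphi))$ and $f_{\hat\theta}(x(\varphi'))$ then lie in one component of $\R^q\setminus Z$, and the two predicted rotations differ by at most $\beta$.

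The labels satisfy $Y(\varphi')=R_1(\pi/N)\,Y(\varphi)\,R_3(\pi)$, so they differ by at least $\pi-\pi/N$. For small $\beta$, the triangle inequality gives
\[
2\,\E\,\err(\hat\theta)\ge(1-4\beta-o(1))\,(\pi-\pi/N-\beta).
\]
Replacing $\beta$ by $\beta/10$ completes the proof.
\end{proof}

\section{Direct 9D Regression and the Separation}\label{sec:upper}

Now take $q=9$, train on $\hat L(f)=\frac1{2n}\sum_i|f(x_i)-Y_i|^2$, and apply SVD projection only at test time. The dynamics now depend on $\alpha$.

\begin{theorem}[Success of SVD-Inference]\label{thm:upper}
There is an absolute constant $C$ such that the following holds for $0<\eps<1$ and all $m,n\ge(d/\eps)^C$. There is a scale $\alpha$ for which gradient descent on $\hat L$, first on the hidden layer and then on the output layer, reaches $\err\le\eps$ with probability at least $1-\eps$. All sufficiently small step sizes work, and $\poly(d/\eps)$ steps suffice. The scale and the schedule do not depend on $e_1,e_2$.
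\end{theorem}

\begin{proof}
Let $K=\lceil(d/\eps)^{C_2}\rceil$ for a large absolute constant $C_2$, and put
\[
\nu=1/K,\qquad T=\sqrt d/\nu,\qquad \alpha=\nu/(T\sqrt m).
\]
Implied constants are absolute. Each random event used below fails with probability at most $\eps/5$ once $m$ and $n$ exceed a fixed power of $K$. The first is that $\frac1m\sum_j(|a_j|^2+|w_j|^2/d)\le20$ at initialization, which follows from Chebyshev's inequality.

\paragraph{Step 1: It suffices to learn two rows.}
Let $D=\diag(0,1,1)$ and $M^*=DY$. Since $s_+=(s+|s|)/2$, every network is the sum of a linear function and an even function of $x$. The map $x\mapsto-x$ preserves the input law and adds $\pi$ to $\varphi$. Since $N$ is odd and exceeds $1$, the first row of $Y$ is orthogonal in $L^2$ to both kinds of function. Hence every network satisfies
\begin{equation}\label{eq:pyth}
\E|f-Y|^2=\E|f-M^*|^2+1 .
\end{equation}

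Let $Q$ be a rotation nearest to a matrix $M$, and let $YQ^\top$ have angle $\omega$ and unit axis $u$. Since $\ip{Y-Q}{M}\le0$,
\[
\tfrac14|Y-Q|^2=1-\cos\omega\le(1-\cos\omega)(2-u^\top Du)=\ip{Y-Q}{M^*}\le|Y-Q|\,|M-M^*| .
\]
As $\omega\le\frac{\pi}{2\sqrt2}|Y-Q|$, we obtain
\begin{equation}\label{eq:decode}
\angle(Q,Y)\le5|M-M^*| .
\end{equation}

\paragraph{Step 2: The hidden layer finds the plane.}
With $h=\eta\alpha/\sqrt m\le1$, the update in the first phase is
\[
w_j\leftarrow w_j+\frac hn\sum_i\ip{a_j}{Y_i-f(x_i)}\,\mathbf 1\{w_j\cdot x_i>0\}\,x_i .
\]
Run it for $\lfloor T/h\rfloor$ steps. While $\sup|f|\le1$, each $w_j$ moves by at most $3T|a_j|$ in total, and so
\[
\sup|f|\le\frac{\alpha}{\sqrt m}\sum_j|a_j||w_j|=O(\nu).
\]
By induction, both bounds hold throughout the phase. In particular $\sum_j|w_j|^2=O(T^2m)$.

Let $E_{ij}$ be the matrix units and put $a(\chi)=E_{33}\cos\chi-E_{23}\sin\chi$, so that $\ip{a(\chi)}Y=\cos(\varphi-\chi)$. Hyperplanes through the origin have probability zero. The symmetry $x\mapsto-x$ therefore gives, for every $w\ne0$,
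\[
\E\big[\cos(\varphi-\chi)\,\mathbf 1\{w\cdot x>0\}\,x\big]=\tfrac12\E\big[\cos(\varphi-\chi)\,x\big]=\tfrac r4\,e(\chi).
\]
The empirical mean is within $\nu$ of this value, uniformly in $w\neq0$ and $\chi$. Indeed, it is determined by $2d$ scalar classes, each a fixed bounded function times the indicator of a halfspace. By the VC bound, each class has expected uniform deviation $O(\sqrt{d\log n/n})$.

Call neuron $j$ \emph{good for $\chi$} if, at initialization,
\[
|a_j-a(\chi)|\le\nu,\qquad w_j\cdot e(\chi)>0,\qquad |w_j|\le2\sqrt d .
\]
This has probability $\Omega(\nu^9)$. By Chebyshev's inequality and a union bound, each grid point $\chi_k=2\pi k/K$ has $\Omega(\nu^9m)$ good neurons.

While $w_j\ne0$, a good neuron moves by $h(\frac r4e(\chi)+O(\nu))$ per step. This increases $w_j\cdot e(\chi)$, so $w_j$ never vanishes. At the end of the phase $w_j/T=\frac r4e(\chi)+O(\nu)$. Thus, on the support of the inputs,
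\begin{equation}\label{eq:feature}
\frac{2d}{T}\,(w_j\cdot x)_+=\big(\cos(\varphi-\chi)\big)_++O(d\nu).
\end{equation}

\paragraph{Step 3: The learned features represent $M^*$.}
The entries of $M^*$ contain only the frequencies $1$ and $N\pm1$. The Fourier coefficient of $(\cos)_+$ is $\frac14$ at frequency $1$, and has modulus $1/(\pi(k^2-1))$ at each even frequency $k\ge2$. Hence
\[
M^*(\varphi)=\frac1{2\pi}\int_0^{2\pi}W(\chi)\big(\cos(\varphi-\chi)\big)_+\,\mathrm d\chi
\]
for a matrix-valued trigonometric polynomial with $|W|=O(N^2)$ and $|W'|=O(N^3)$.

Replace the integral by its Riemann sum on the grid. Then replace each positive part by the average of the left side of \eqref{eq:feature} over its good neurons. With the feature vector $\Phi(x)=\big((w_j\cdot x)_+/(T\sqrt m)\big)_j$, this gives $A^*\in\R^{9\times m}$ such that
\[
\sup|A^*\Phi-M^*|=O(N^3\nu),\qquad |A^*|=O(N^2d\,\nu^{-9/2})\le\nu^{-5}.
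\]

\paragraph{Step 4: The output layer fits and generalizes.}
Let $f^{(1)}=O(\nu)$ be the network after the first phase. In the second phase the network is $f_A=f^{(1)}+A\Phi$, where $A=\alpha T(a-a_0)$ starts at $0$. The updates are gradient descent in $A$ with step $h'=\eta\alpha^2T^2$. The objective is a convex quadratic, and it is $O(1)$-smooth because $|\Phi|=O(1)$. For $h'$ below an absolute constant, the usual descent inequality gives
\[
2th'\big(\hat L(f_{A_t})-\hat L(f_{A^*})\big)+|A_t-A^*|^2\le|A^*|^2 .
\]
Stop at $t=\lceil\nu^{-11}/h'\rceil$. Then $\hat L(f_{A_t})\le\hat L(f_{A^*})+\nu$. Since $\hat L(f_{A^*})=O(1)$, we also have $|A_t|\le\nu^{-6}$.

The features depend on the sample, so we use a bound that is uniform over hidden weights. By Cauchy--Schwarz, both networks have the form $\sum_jb_j(w_j\cdot x)_+$ with $\sum_j|b_j||w_j|\le V=O(\nu^{-6})$. On the unit sphere, each coordinate of this class has Rademacher complexity $O(V/\sqrt n)$, whatever the width~\cite{bach}. By symmetrization and contraction, the expected uniform deviation of $\hat L$ from its mean is $O(V^2/\sqrt n)$. So the deviation is at most $\nu$ with the required probability.

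Now \eqref{eq:pyth} gives $\E|f_{A_t}-M^*|^2=O(N^6\nu^2+\nu)$. By \eqref{eq:decode}, the test error is at most $\eps$ when $C_2$ is large.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the separation.

\begin{corollary}[Exponential separation]
Fix $\eps\in(0,1)$, let $d$ be large, and let $m\ge e^d$. On the spinning top task, SVD-Inference reaches error $\eps$ with probability $1-\eps$ from $\poly(d)$ samples. For every $n\le e^{cd}$, every $e^{cd}$-admissible run of SVD-Train, with the same network and initialization, has expected error at least $\pi/2-\eps$. At polynomial width $m=d^k$, with $k$ a large constant, the same holds with $d^{ck}$ in place of $e^{cd}$. The sample bound for SVD-Inference does not depend on $k$.
\end{corollary}

\section{Discussion}

\paragraph{Which property of the Jacobian matters?}
Choy~\cite{choy} identifies two defects: small denominators and a discarded normal component. Our lower bound persists when the denominators are clamped, and it also holds for quaternion normalization, which has condition number one. The proof rests on the second defect, and on only one of the discarded directions, the radial one.

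\paragraph{Optimization versus generalization.}
With the squared geodesic loss, proximal descent with a fixed step drives $L$ to zero geometrically (Theorem~\ref{thm:length}). The limit may have singular outputs, in which case arbitrarily close parameters have nonsingular outputs and arbitrarily small loss. The network thus fits every training rotation while its mean test error remains at least $90^\circ-o(1)$.

\paragraph{Limitations.}
The result concerns wide networks, and the exponential gap needs exponential width. Theorem~\ref{thm:length} does not depend on the architecture, but we verify its hypotheses only for two-layer networks. The lower bound does not cover Adam, weight decay, or explicit steps larger than those in Definition~\ref{def:run}. Nor does it cover a model whose output scale is set by other means, such as a bias initialized at the identity. These may restore feature learning. Direct regression, for its part, needs a small output scale to benefit. We therefore do not claim that it is always better, or that this mechanism accounts for a particular benchmark.

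\section{Conclusion}

Removing orthogonalization from training can reduce the sample complexity of a wide network from exponential to polynomial. A scale-invariant layer makes the initial output scale irrelevant, and descent through it finishes before the features change. Direct 9D regression keeps the scale in the objective, which forces the features to move, and SVD at inference then recovers the rotation.

\appendix

\section{Proof of Lemma~\ref{lem:wide}}\label{app:wide}

\textbf{Part 1.} Each entry of $J_k(x)J_k(x')^\top$ is an average of $m$ independent variables of bounded variance. Apply Chebyshev's inequality and a union bound.

\medskip\noindent
\textbf{Part 2.} Fix $x$, and write $(a_{0j},w_{0j})$ for the initial weights. Neuron $j$ can have a different activation pattern at $\theta$ only if $|w_{0j}\cdot x|\le m^{-1/3}$ or $|w_j-w_{0j}|\ge m^{-1/3}$. The expected number of neurons of the first kind is at most $m^{2/3}$. In the ball there are at most $B^{2A}m^{2/3}$ of the second kind.

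By Markov's inequality and a union bound, with probability at least $1-1/(4B)$ there are at most $B^5m^{2/3}$ of the first kind for every $x$ in the set. For large $C$, we also have $\max_j|a_{0j}|^2\le m^{1/6}$ with that probability.

The block $J_a(x)$ changes by at most $m^{-1/2}|w-w_0|$. The block $J_w(x)$ changes by at most
\[
m^{-1/2}|a-a_0|+m^{-1/2}\Big(\sum_{j\text{ changed}}|a_{0j}|^2\Big)^{1/2}.
\]
The total is at most $2B^Am^{-1/2}+B^{A+3}m^{-1/12}\le B^{-A}$. Along a segment in parameter space, $f_\theta(x)$ is continuous and piecewise polynomial, and its derivative is given almost everywhere by the backpropagation Jacobian. Integrating proves the Lipschitz bound.

\medskip\noindent
\textbf{Eigenvalues.} We have $\kappa_a(0)=1/(2\pi)$, $\kappa_a'(s)=\frac14+\frac{\arcsin s}{2\pi}$ and $\kappa_w(s)=s\kappa_a'(s)$. So both kernels have nonnegative Taylor coefficients, which sum to $\kappa_k(1)=\frac12$. The coefficient of $s^{2d-1}$ in $\arcsin s$ has order $d^{-3/2}$. Hence the coefficient of $s^{2d}$ in each kernel is at least $2c_0d^{-5/2}$.

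Every entrywise power of a Gram matrix is positive semidefinite. The power $2d$ has unit diagonal and off-diagonal row sums at most $2^d4^{-d}\le\frac12$, so it is at least $\frac12I$. \qed

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

\textbf{Part 1.} Partition $\SO(3)$ into finitely many semialgebraic sets of diameter at most $\beta$. Their preimages under $g$, together with $\R^q\setminus\mathcal U$, form a semialgebraic partition of $\R^q$. The boundary of a semialgebraic set has dimension less than $q$, so it lies in the zero set of a nonzero polynomial~\cite[Section~2.8]{bcr}. Let $\mathcal P$ be the product of these polynomials. A connected set that misses all the boundaries lies in a single part. That part is not $\R^q\setminus\mathcal U$, which is its own boundary.

\medskip\noindent
\textbf{Part 2.} Suppose no $\varrho$ works. Then there are $\varrho_k\to0$ and polynomials $\mathcal P_k=\mathcal P(u_k+s_k\,\cdot)$ such that the closed $\varrho_k$-neighborhood $T_k$ of $\{\mathcal P_k=0\}$ has Gaussian measure greater than $\beta$. These polynomials are nonzero and have bounded degree. After normalizing their coefficients and passing to a subsequence, they converge to a nonzero polynomial $\mathcal P_\infty$.

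A point that lies in infinitely many $T_k$ is a zero of $\mathcal P_\infty$. So $\limsup_kT_k$ has measure zero, while Fatou's lemma gives it measure at least $\beta$. This is a contradiction. \qed

\end{document}
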